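# Critical Dimensions for the Optimal Stopping of Branching Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how large the value of an optimal stopping problem over stopping lines can be without being infinite. The reward is the product of one bounded function $g$ over the stopped particles, discounted along the total length of the stopped tree. For branching Brownian motion with an entire offspring generating function, in dimension $d\le 9$, we show that the value is either identically infinite or at most $C_d\max(1,\sup g)$. The constant does not depend on the reward, the discount, the branching rate or the offspring law. If the maximal number of children is $N<\infty$, the dichotomy holds, with a constant depending also on $N$, below the Joseph–Lundgren dimension of $N$, hence up to $d=15$ for binary branching. It extends, with a correction for the drift, to uniformly elliptic diffusions whose branching rates are comparable to constant ones. These dimensions are sharp. Above the critical dimension of the offspring law, and for Poisson offspring in dimension $10$, some bounded Lipschitz reward makes the value of the Brownian problem infinite at exactly one point.

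**MSC Classification:** 60G40, 60J80, 35J61, 35B45

**Keywords:** Optimal stopping, branching diffusion process, stopping line, stable solution, critical dimension.

## 1 Introduction

Branching diffusion processes go back to Skorokhod (1964) and Ikeda et al. (1968). They describe particles that move independently and reproduce at random times. Expectations of products over the particles solve semilinear equations (see, *e.g.*, McKean, 1975). This remains true when each branch is halted at its own time, along a stopping line in the sense of Chauvin (1991).

Kharroubi and Ocello (2024) proposed to maximize such a product over all stopping lines, and associated a semilinear obstacle problem with it. Their factors may exceed one. It can then pay to wait for a birth, and the value may be larger than any single reward, or infinite. Their upper bound on the value is doubly exponential in the inverse of the discount rate.

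This raises a question that seems not to have been considered: how large can a finite value be? One might expect it to grow continuously to infinity as the discount decreases, as the exponential moments of a Yule process do when time increases.

We show that the answer depends on the dimension. We take the same reward $g$ for all particles, and we discount along the total length of the stopped tree. This is the convention that leads to their obstacle problem, although it differs from their written reward (Remark 3.1). For branching Brownian motion with an entire offspring generating function and $d\le9$, a value that is finite at one point is everywhere at most $C_d\max(1,\sup g)$. Thus, if one stopping line earns more than this amount, arbitrarily large amounts can be earned from every starting point. The result extends to uniformly elliptic diffusions whose branching rates vary in space within fixed ratios, with an additional term for the drift.

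The threshold is determined by the maximal number $N$ of children. The dichotomy holds for $d<d_N$, where $d_N$ decreases from $d_2=10+4\sqrt2$ to $d_\infty=10$. For $d>d_N$, we construct a reward whose Brownian value is infinite at the origin and finite elsewhere. In the remaining case, $d=10$ and $N=\infty$, the answer depends on the law. Singular values exist for Poisson laws and do not exist for some laws with lighter tails. We do not classify all laws in this case.

The number $d_N$ comes from the study of the Gelfand problem by Joseph and Lundgren (1973). For a fixed, space-independent nonlinearity on a smooth bounded domain, boundedness of stable solutions in this range is due to Crandall and Rabinowitz (1975) and Sanchón (2007); see also Cabré et al. (2016). Cabré et al. (2020) proved an interior bound by the $L^1$ norm for $d\le9$, uniform over nonnegative space-independent nonlinearities, and Erneta (2022) extended it to regular variable coefficients. Our estimate holds on the whole space, requires no regularity of the stopping region, and contains no norm of the solution on its right-hand side. It also allows a space-dependent nonlinearity, without using its modulus of continuity. On the probabilistic side, Agarwal and Claisse (2020) give sufficient conditions for the integrability of products over exit lines from small domains. Rossi and Tough (2026) find a different threshold, between dimensions $6$ and $7$, for the survival of branching Brownian motion.

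Our proof constructs, for every level between the largest reward and $\sup v$, a stable subsolution whose supremum is exactly that level. Test functions in the spirit of Crandall and Rabinowitz (1975) and Farina (2007) then give one inequality per level. Together, these inequalities form a differential inequality for the generating function, which can only hold over a bounded ratio of levels.

Section 2 describes the model and Section 3 the stopping problem. Section 4 states the main results. Sections 5 and 6 prove the dichotomy and its sharpness, respectively.

## 2 Branching diffusion model

**Notations.** Let $\mathcal I:=\{\varnothing\}\cup\bigcup_{n\ge1}\mathbb N^n$ be the set of Ulam–Harris labels, with the root $\varnothing$ in generation $0$. Let $X$ be the diffusion on $\mathbb R^d$ with drift $b$ and diffusion coefficient $\sigma$. With $a:=\frac12\sigma\sigma^\top$, its generator is
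$$
\mathcal Lu=\operatorname{Tr}(aD^2u)+b\cdot Du=\operatorname{div}(aDu)+\beta\cdot Du,\qquad \beta_j:=b_j-\sum_i\partial_ia_{ij}.
$$
We write $|z|_a^2:=z^\top az$. The branching rate is $\alpha(x)$ and the offspring law is $(p_k(x))_{k\ge0}$.

**Assumption 2.1.** There is a constant $\Lambda\ge1$ for which the following hold.

(i) The functions $b$ and $\sigma$ are bounded and Lipschitz, and $\Lambda^{-1}I_d\le a\le\Lambda I_d$.

(ii) The functions $\alpha$ and $p_k$ are continuous, and
$$
\Lambda^{-1}\mu_k\le\alpha(x)p_k(x)\le\mu_k,\qquad\text{for }x\in\mathbb R^d,\ k\ge0,
$$
where $\sum_k\mu_ks^k$ has infinite radius of convergence and $\mu_*:=\sum_{k\ge2}\mu_k>0$.

The *Brownian case* is the case where $\mathcal L=\Delta$ and $\alpha$, $p_k$ are constant. There we take $\Lambda=1$, and $\beta=0$.

**Dynamics.** Each particle $i$ carries a mark $(X^i,\zeta_i,k_i)$. Its path $X^i$, indexed by age, is a copy of $X$ started at its birthplace. Given this path, its lifetime $\zeta_i$ is the first point of a Poisson process with intensity $\alpha(X^i_t)$. It is then replaced by $k_i$ children, where $k_i$ has law $(p_k(X^i_{\zeta_i}))_k$. The children generate conditionally independent copies of the process started from $X^i_{\zeta_i}$. Under $\mathbb P_x$, the root starts from $x$.

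**Transition density.** By Aronson (1968), $X_t$ has a positive density $\rho_t(x,y)$, bounded for $t\le1$ by $Ct^{-d/2}\exp(-|y-x|^2/(Ct))$. The constant depends only on $d$, $\Lambda$ and an upper bound for $\|\beta\|_\infty$. With another such constant,
$$
\rho_t(x,y)\le Ct^{-d/2}e^{-2|y-x|},\qquad\text{for }0<t\le1.\tag{2.1}
$$

## 3 The optimal stopping problem

### 3.1 Stopping lines

**Definition 3.1.** A *stopping line* is a family $\tau=(\tau_i)_{i\in\mathcal I}$ of ages in $[0,\infty]$. Each $\tau_i$ is a Borel function of $X^i$ and of the marks of the strict ancestors of $i$. For every fixed value of these marks, it is a stopping time of the canonical filtration of $X^i$.

Let $\mathcal V_\tau$ be the set of particles that are born and have no strict ancestor $j$ with $\tau_j<\zeta_j$. The set of stopped particles and the length of the stopped tree are
$$
L_\tau:=\{i\in\mathcal V_\tau:\tau_i<\zeta_i\},\qquad \Gamma_\tau:=\sum_{i\in\mathcal V_\tau}\tau_i\wedge\zeta_i .
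$$
No member of $L_\tau$ descends from another.

### 3.2 Reward and value function

**Assumption 3.1.** The function $g$ is Lipschitz and $0\le g\le K$, for some $K\ge1$.

For a discount rate $\gamma\ge0$, define
$$
J(x,\tau):=\mathbb E_x\Big[\mathbf 1_{\{|\mathcal V_\tau|<\infty\}}\,e^{-\gamma\Gamma_\tau}\prod_{i\in L_\tau}g(X^i_{\tau_i})\Big],\qquad v(x):=\sup_\tau J(x,\tau)\in[0,\infty].\tag{3.1}
$$
Empty products equal one. Set
$$
G(x,s):=\alpha(x)\sum_{k\ge0}p_k(x)s^k,\qquad F(x,s):=G(x,s)-(\alpha(x)+\gamma)s .
$$
The dynamic programming equation attached to (3.1) is
$$
\min\{-\mathcal Lv-F(\cdot,v)\,;\,v-g\}=0.\tag{3.2}
$$
This is the equation of Kharroubi and Ocello (2024) for label-independent rewards. We only use it through the recursion of Proposition 5.1.

**Remark 3.1.** Kharroubi and Ocello write the discount as $\prod_{i\in L_\tau}e^{-\gamma t_i}$, where $t_i$ is the calendar time at which $i$ is stopped. This charges the life of an ancestor once for each stopped descendant, whereas (3.1) and (3.2) charge it once.

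The distinction matters. Take $\alpha=1$, $p_2=1$, $g\equiv K>1$, and let $m:=\max_{t\ge0}e^t(1-e^{\gamma t}/K)$. If $m<1$, the function $y(t):=(1-me^{-t})^{-1}$ solves $y'+y^2-y=0$, lies above $Ke^{-\gamma t}$, and touches it at some time $t_*$. The argument of Proposition 5.1, with time as an extra variable, bounds the calendar-discounted value by $y(0)$. Stopping all particles at $t_*$ attains this bound. As $\gamma$ decreases from $K-1$, this value runs through $[K,\infty)$, while (3.2) has no constant solution for $\gamma<K-1$. So calendar discounting does not lead to (3.2), and Theorem 4.1 below fails for it.

**Remark 3.2.** Label-dependent rewards must also be excluded. If $p_2=1$, $\gamma=0$, and the reward is $K$ up to generation $n$ and zero afterwards, the value is $K^{2^n}$.

## 4 Dichotomy and critical dimension

Let $N:=\sup\{k:\mu_k>0\}$ and $N':=N/(N-1)$, with $N'=1$ if $N=\infty$. Define
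$$
d_N:=2+4N'+4\sqrt{N'} .
$$
This number is not an integer when $N$ is finite.

| $N$ | $2$ | $3$ | $4,5,6$ | $7\le N<\infty$ | $\infty$ |
|---|---|---|---|---|---|
| largest integer $d<d_N$ | $15$ | $12$ | $11$ | $10$ | $9$ |

### 4.1 Universal bound

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold and that $d<d_N$. Then, for every $\gamma\ge0$, either $v\equiv+\infty$ or*
$$
v(x)\le C\max\big(K,\ \|\beta\|_\infty^2/\mu_*\big),\qquad\text{for }x\in\mathbb R^d.\tag{4.1}
$$
*The constant $C$ depends only on $(d,\Lambda,N)$, and only on $(d,\Lambda)$ if $d\le9$.*

The proof is given in Section 5. When $\beta=0$, and in particular in the Brownian case, the bound is $CK$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, there is $\gamma_c\in[0,\infty)$ such that $v\equiv+\infty$ for $\gamma<\gamma_c$, while (4.1) holds for every $\gamma\ge\gamma_c$, including $\gamma_c$.*

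*Proof.* For large $\gamma$ we have $F(\cdot,K)\le0$, so $v\le K$ by Proposition 5.1 (ii). Let $\gamma_c$ be the infimum of the rates for which $v\not\equiv+\infty$. Since $v$ is nonincreasing in $\gamma$, (4.1) holds for $\gamma>\gamma_c$. Monotone convergence in each $J(x,\tau)$ extends it to $\gamma_c$. ∎

**Remark 4.1.** The bound in Kharroubi and Ocello (2024) is $\exp(K^{\bar\alpha\bar M/\gamma}\log K)$, where $\bar\alpha\ge\sup\alpha$ and $\bar M=\sup_{\ell,x}2^\ell\sum_kk^\ell p_k(x)$. Every moment is at least $1-p_0(x)$, so $\bar M$ is infinite as soon as reproduction is possible. We therefore rely on none of their estimates.

### 4.2 Singular value functions

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, in the Brownian case. Assume that $d>d_N$, or that $d=10$ and the offspring law is Poisson. Then, for every $\gamma\ge0$, there is $K>1$ with the following properties.*

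*(i) For every $z>K$, some Lipschitz reward $0\le g\le K$ has $v(0)=\sup v=z$.*

*(ii) Some Lipschitz reward $0\le g\le K$ has $v(0)=+\infty$, with $v$ locally bounded on $\mathbb R^d\setminus\{0\}$.*

The proof is given in Section 6. Thus, in the Brownian case with $(d,N)\ne(10,\infty)$, all value functions are bounded or identically infinite if and only if $d<d_N$. Remark 5.1 complements the Poisson example in the excluded case.

## 5 Proof of the dichotomy

### 5.1 Dynamic programming over generations

Put $e_t:=\exp(-\int_0^t(\alpha(X_s)+\gamma)\,ds)$. For a bounded continuous $w\ge0$, define
$$
\mathcal Tw(x):=\sup_\vartheta\mathbb E_x\Big[\int_0^\vartheta e_tG(X_t,w(X_t))\,dt+e_\vartheta g(X_\vartheta)\mathbf 1_{\{\vartheta<\infty\}}\Big],
$$
where $\vartheta$ ranges over the stopping times of $X$. This is a classical problem, with bounded continuous data and a discount bounded away from zero. We use the following standard facts (see, *e.g.*, Krylov, 1980; Bensoussan and Lions, 1982, Chapter 3). The function $\mathcal Tw$ is bounded and continuous, and the entry time into $\{\mathcal Tw=g\}$ is optimal. On $\{\mathcal Tw>g\}$, it belongs to $W^{2,r}_{\rm loc}$ for every $r<\infty$ and satisfies
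$$
(\alpha+\gamma-\mathcal L)\mathcal Tw=G(\cdot,w)\quad\text{a.e.}\tag{5.1}
$$
Directly from its definition, $\mathcal T$ is monotone and continuous for the uniform norm. Set $v_0:=0$ and $v_{n+1}:=\mathcal Tv_n$.

**Proposition 5.1.** *(i) The sequence $v_n$ increases pointwise to $v$.*

*(ii) If $U\ge g$ is $C^2$ and $-\mathcal LU\ge F(\cdot,U)$ on $\mathbb R^d$, then $v\le U$. In the Brownian case with $d\ge2$, the same holds with $\mathbb R^d\setminus\{0\}$ in place of $\mathbb R^d$.*

*Proof.* (i) Define $J_n$ by restricting the expectation in (3.1) to the event that all members of $\mathcal V_\tau$ have generation less than $n$. Then $J_0=0$ and $J_n\uparrow J$. Once the mark $(X,\zeta,k)$ of the root is fixed, $\tau$ induces a stopping line $\tau^j$ on the subtree of each child $j$. Conditional independence gives
$$
J_{n+1}(x,\tau)=\mathbb E_x\Big[\mathbf 1_{\{\tau_\varnothing<\zeta\}}e^{-\gamma\tau_\varnothing}g(X_{\tau_\varnothing})+\mathbf 1_{\{\tau_\varnothing\ge\zeta\}}e^{-\gamma\zeta}\prod_{j<k}J_n(X_\zeta,\tau^j)\Big].
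$$
If $J_n\le v_n$, integrating out $k$ and $\zeta$ yields $J_{n+1}\le\mathcal Tv_n$. The same induction shows that $J_n=v_n$ for the line that stops particles of generation $m<n$ when they enter $\{v_{n-m}=g\}$. Exchanging the suprema over $n$ and $\tau$ proves (i).

(ii) By Itô's formula, $e_tU(X_t)+\int_0^te_sG(X_s,U(X_s))\,ds$ is a nonnegative local supermartingale. Hence $v_n\le U$ implies $v_{n+1}\le U$. The last assertion follows in the same way, since Brownian motion does not hit the origin. ∎

### 5.2 Stable subsolutions of prescribed height

The next result requires the value to be finite at one point only.

**Proposition 5.2.** *Suppose that $v\not\equiv+\infty$ and $K<S<\sup v$. There is a continuous $u\ge0$ with $\sup u=S$ and with the following properties on $\mathcal O:=\{u>K\}$. It belongs to $W^{2,r}_{\rm loc}(\mathcal O)$ for every $r<\infty$, it satisfies $-\mathcal Lu\le F(\cdot,u)$ a.e., and*
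$$
\int\partial_sF(\cdot,u)\,\xi^2\le\int\big|D\xi-\tfrac12\xi a^{-1}\beta\big|_a^2\tag{5.2}
$$
*for every Lipschitz function $\xi$ with compact support in $\mathcal O$.*

*Proof.* **Step 1.** We prove (5.2) for $v_n$ on $\mathcal O_n:=\{v_n>K\}$.

Choose $x_0$ with $v(x_0)<\infty$. Taking $\vartheta=\infty$ in $\mathcal Tv_m$ and letting $m\to\infty$ gives
$$
\mathbb E_{x_0}\int_0^\infty e_tG(X_t,v(X_t))\,dt\le v(x_0).
$$
Since $\rho_t>0$, the function $v$ is finite a.e.

Next, $v_{n+1}>v_n$ on $\mathcal O_n$. Otherwise, (5.1) and the strong maximum principle give a ball in $\mathcal O_n$ on which $v_{n+1}=v_n$. As $G(x,\cdot)$ is strictly increasing, (5.1) then gives $v_n=v_{n-1}$ on that ball. Repeating this argument leads to $v_0>K$, which is false.

Put $\psi_m:=v_m-v_n$ for $m>n$. These functions are positive on $\mathcal O_n$, and convexity gives there
$$
(\alpha+\gamma-\mathcal L)\psi_{m+1}=G(\cdot,v_m)-G(\cdot,v_{n-1})\ge\partial_sG(\cdot,v_n)\psi_m .
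$$
For $\psi=\psi_{m+1}$ and $z:=\xi D\psi/\psi$, integration by parts yields
$$
\int\frac{-\mathcal L\psi}{\psi}\,\xi^2=\int\big(2aD\xi\cdot z-|z|_a^2-\xi\beta\cdot z\big)\le\int\big|D\xi-\tfrac12\xi a^{-1}\beta\big|_a^2 .
$$
Finally, $\psi_m/\psi_{m+1}\to1$ a.e. on $\mathcal O_n$, because $0<v-v_n<\infty$ a.e. there. Fatou's lemma proves the claim.

**Step 2.** We have $v_1\le K$, since $G(\cdot,0)\le\alpha$. Choose $n\ge1$ with $\sup v_n\le S\le\sup v_{n+1}$. By continuity of $\mathcal T$, some convex combination $w$ of $v_{n-1}$ and $v_n$ satisfies $\sup\mathcal Tw=S$. For $u:=\mathcal Tw$, we have
$$
w\le v_n\le u\le v_{n+1}.
$$
The subsolution property follows from (5.1) and $w\le u$. Inequality (5.2) follows from Step 1 for $v_{n+1}$, since $\mathcal O\subset\mathcal O_{n+1}$ and $\partial_sF$ is nondecreasing in $s$. ∎

### 5.3 Proof of Theorem 4.1

Assume that $v\not\equiv+\infty$. All constants below have the dependence stated in the theorem.

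**Step 1: normalization.** Define
$$
P(x,s):=\alpha(x)\sum_{k\ge2}p_k(x)s^k,\qquad c(x):=\alpha(x)(1-p_1(x))+\gamma,\qquad V(s):=\sum_{k\ge2}\mu_ks^{k-1}.
$$
Then $\partial_sF=\partial_sP-c$, and $F\le P$ for $s\ge1$.

If $F(\cdot,K)\le0$, Proposition 5.1 gives $v\le K$. Otherwise, $F(x_1,K)>0\ge F(x_1,1)$ for some $x_1$, and convexity gives $\partial_sP(x_1,K)>c(x_1)$. Since $2^{k-1}\ge k$,
$$
\sup c\le\Lambda c(x_1)\le\Lambda V(2K).
$$
Let $M:=\max(4K,\|\beta\|_\infty^2/\mu_*)$. Then $V(M)\ge\mu_*M\ge\|\beta\|_\infty^2$. With $\nu:=V(M)$, replace $X_t$ by $\sqrt\nu X_{t/\nu}$ and rescale the whole problem accordingly. This divides all rates by $\nu$ and $\beta$ by $\sqrt\nu$, and leaves $\Lambda$, $K$ and $\sup v$ unchanged. We may therefore assume
$$
V(M)=1,\qquad c\le\Lambda,\qquad|\beta|\le1 .
$$
It remains to prove that $\sup v\le CM$.

**Step 2: test functions.** Consider the probability laws on $\{k\ge2\}$ proportional to $\mu_ks^k$ and to $\alpha(x)p_k(x)s^k$. Their means are
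$$
\kappa(s):=1+\frac{sV'(s)}{V(s)},\qquad\kappa_x(s):=\frac{s\,\partial_sP(x,s)}{P(x,s)},
$$
and their variances are $s\kappa'(s)$ and $s\kappa_x'(s)$. Hence $\kappa$ and $\underline\kappa:=\min(\kappa,\inf_x\kappa_x)$ are nondecreasing, with values between $2$ and $N$. The ratio of the two laws lies in $[\Lambda^{-1},\Lambda]$. Using Cauchy–Schwarz for the second inequality, we get
$$
\underline\kappa\ge\kappa/\Lambda,\qquad\kappa-\underline\kappa\le\sqrt{\Lambda s\kappa'}.\tag{5.3}
$$
For $s\ge M$, put $W(s):=\exp\int_M^s(\underline\kappa(r)-1)\,dr/r$. Since $\underline\kappa-1\ge\underline\kappa/2\ge1$,
$$
s/M\le W\le V\le W^{2\Lambda}.\tag{5.4}
$$

Because $d<d_N$, we can choose $\ell\in[1,N'+\sqrt{N'})$ with $2\ell+1>d/2$. Then $(\ell-z)^2<z$ on $[N',2]$, and so
$$
\theta:=\max_{z\in[N',2]}\frac{\ell^2}{\ell^2+z-(\ell-z)^2}<1 .
$$
If $d\le9$, we take $\ell=15/8$ and the maximum over $[1,2]$, so that nothing depends on $N$. Define
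$$
h(s):=\begin{cases}(2s/M-1)^+,&s\le M,\\ W(s)^\ell,&s\ge M,\end{cases}\qquad H(s):=\int_0^sh'(r)^2\,dr .
$$
We claim that, with $\bar\theta:=(1+\theta)/2$,
$$
H\le4hh'\ \text{ a.e.},\qquad HP\le\bar\theta\,h^2\partial_sP+C.\tag{5.5}
$$
For $s\le M$, we have $H=hh'\le2/M$ and $P\le M$, so both inequalities hold. For a.e. $s>M$, with $z=\underline\kappa/(\underline\kappa-1)\in[N',2]$,
$$
\frac{h'^2}{\underline\kappa\,(h^2/s)'}=\frac{\ell^2(\underline\kappa-1)^2}{\underline\kappa\,(2\ell(\underline\kappa-1)-1)}=\frac{\ell^2}{\ell^2+z-(\ell-z)^2}\le\theta .
$$
The denominators are positive and $\underline\kappa$ is nondecreasing. Integration therefore gives
$$
H(s)\le\frac2M+\theta\,\underline\kappa(s)\frac{h(s)^2}{s}.\tag{5.6}
$$
Now $hh'=\ell(\underline\kappa-1)h^2/s$ is at least $1/M$ and at least $\underline\kappa h^2/(2s)$. This proves the first inequality in (5.5).

For the second, multiply (5.6) by $P$ and use $\underline\kappa P/s\le\partial_sP$. It remains to bound $2P/M$. If $W\ge2/(1-\theta)$, then (5.4) gives
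$$
2P/M\le W\partial_sP\le\tfrac{1-\theta}2h^2\partial_sP .
$$
Otherwise, $2P/M\le2WV\le2W^{1+2\Lambda}\le C$. This proves (5.5).

**Step 3: integral estimate.** Fix $S$ with $2M\le S<\sup v$; if there is none, the proof is complete. Let $u$ be given by Proposition 5.2. For a compactly supported Lipschitz function $\eta\ge0$, put
$$
I:=\int\partial_sP(\cdot,u)h(u)^2\eta^2,\qquad\mathcal D:=\int|D[h(u)]|_a^2\,\eta^2,\qquad\mathcal R:=\int(1+h(u)^2)(\eta^2+|D\eta|^2).
$$
The functions $H(u)\eta^2$ and $h(u)\eta$ are Lipschitz, with compact support in $\{u\ge M/2\}\subset\mathcal O$. Multiply $-\mathcal Lu\le P(\cdot,u)$ by the first and integrate by parts. From (5.5),
$$
\mathcal D\le\int H(u)P(\cdot,u)\eta^2+C\int H(u)|Du|\,\eta(\eta+|D\eta|)\le\bar\theta I+C\mathcal R+C\sqrt{\mathcal D\mathcal R}.
$$
Using the second in (5.2) gives
$$
I\le\mathcal D+C\mathcal R+C\sqrt{\mathcal D\mathcal R}.
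$$
Since $\bar\theta<1$, these inequalities imply $\mathcal D\le C\mathcal R$ and then $I\le C\mathcal R$.

As $u$ is bounded, we may approximate $\eta(y)=e^{-|y-x|}$. Using $\partial_sP\ge V/\Lambda$, we obtain
$$
\int V(u)h(u)^2\eta^2\le C_1\int(1+h(u)^2)\eta^2 .
$$
Where $V(u)\ge2C_1$, the term $C_1h(u)^2$ is absorbed by the left-hand side. Elsewhere, $h(u)\le\max(1,2C_1)^\ell$ by (5.4). Thus
$$
\int V(u(y))\,h(u(y))^2e^{-2|y-x|}\,dy\le C,\qquad\text{for }x\in\mathbb R^d,\tag{5.7}
$$
with $C$ independent of $S$.

**Step 4: behavior near the supremum.** Set
$$
\omega:=\frac S{\kappa(S)},\qquad S':=S-\omega\ge M,\qquad t_0:=\frac1{4\kappa(S)V(S)}\le1 .
$$
Choose $x$ with $u(x)\ge S-\omega/4$, and let $\vartheta$ be the first time at which $u(X)\le S'$. We have $-\mathcal Lu\le SV(S)$ on $\mathcal O$. The Itô–Krylov formula, after localization, gives
$$
S'+\frac{3\omega}4\le u(x)\le\mathbb E_x[u(X_{\vartheta\wedge t_0})]+t_0SV(S)\le S'+\omega\,\mathbb P_x(\vartheta>t_0)+\frac\omega4 .
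$$
Consequently, by (2.1),
$$
\frac12\le\mathbb P_x(u(X_{t_0})>S')\le Ct_0^{-d/2}\int_{\{u>S'\}}e^{-2|y-x|}\,dy .
$$
Both $\log V$ and $\log W$ increase by at most $(\kappa(S)-1)\log(S/S')\le1$ on $[S',S]$. Comparing with (5.7), we find
$$
V(S)W(S)^{2\ell}\le C\big(\kappa(S)V(S)\big)^{d/2}.\tag{5.8}
$$

**Step 5: integration over the levels.** Choose $\varepsilon>0$ with $1+2\ell(1-\varepsilon)>d/2$. By (5.3),
$$
\kappa-\underline\kappa\le\varepsilon(\kappa-1)+\frac\Lambda{4\varepsilon}\,\frac{s\kappa'}{\kappa-1}.
$$
Integrating against $ds/s$ from $M$, and using $\kappa(M)\ge2$, gives
$$
W\ge V^{1-\varepsilon}(\kappa-1)^{-\Lambda/(4\varepsilon)} .
$$
Insert this into (5.8) and use $\kappa\le2(\kappa-1)$. We obtain constants $c_0,\delta>0$ such that
$$
\frac{SV'(S)}{V(S)}=\kappa(S)-1\ge c_0V(S)^\delta,\qquad\text{for all }S\in[2M,\sup v).
$$
We conclude as in Borel's growth lemma. The derivative of $V^{-\delta}$ with respect to $\log S$ is at most $-c_0\delta$ on this interval, while $0<V^{-\delta}\le1$. Hence $\sup v\le2Me^{1/(c_0\delta)}$. ∎

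**Remark 5.1.** The proof uses $N$ only through the inequality $\kappa\le N$ on the range of levels considered. Take the Brownian case with $d=10$, and let $C_n\ge2$ be the constant obtained in $\sup v\le C_nM$ when $N=n$. Choose positive $\mu_k$ decreasing so fast that $\kappa(nC_n)\le n$ for all $n\ge3$. If $v\not\equiv+\infty$ and $n>M$, the proof gives
$$
\min(\sup v,nC_n)\le C_nM<nC_n .
$$
For this law, $N=\infty$ and yet every value function is bounded or identically infinite.

## 6 Proof of sharpness

We now work under the assumptions of Theorem 4.2. In particular, $d\ge10$ and $F$ does not depend on $x$.

### 6.1 Radial solutions

Since $F(0)\ge0\ge F(1)$, the function $F$ has a smallest zero $s_0$ in $[0,1]$. We have $F'(s_0)\le0$, by minimality if $s_0>0$ and directly if $s_0=0$. Therefore
$$
F(s_0+w)=\sum_{k\ge1}c_kw^k,\qquad c_1\le0,\quad c_2>0,\quad c_k\ge0\ \text{ for }k\ge3 .
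$$
Put $\Psi(s):=\int_{s_0}^sF$, and take $K>1$ so large that $F$, $F'$ and $\Psi$ are positive on $[K,\infty)$. On this interval, define
$$
\Phi(s):=\int_s^\infty\frac{dr}{F(r)},\qquad q(s):=F'(s)\Phi(s).
$$
This transformation is borrowed from Fujishima and Ioku (2018). For $z>K$, let $U_z$ solve
$$
U''+\frac{d-1}rU'+F(U)=0,\qquad U(0)=z,\quad U'(0)=0 .
$$
We identify radial functions with their profiles.

**Lemma 6.1.** *The solution $U_z$ is global, with $s_0<U_z\le z$. It decreases to $K$ at a finite radius $R_z$, and stays below $K$ afterwards. On $(0,R_z]$, we have $U_z'<0$ and*
$$
\Phi(U_z(r))\ge\frac{r^2}{2d}.\tag{6.1}
$$

*Proof.* Suppose that $U_z$ first reaches $s_0$ at a radius $R$. The Pohozaev identity for $w=U_z-s_0$ gives
$$
0\le\int_{\{|x|<R\}}\sum_{k\ge1}c_k\Big(\frac d{k+1}-\frac{d-2}2\Big)w^{k+1}.
$$
The integrand is negative because $d>6$, a contradiction. The energy $\frac12U_z'^2+\Psi(U_z)$ is nonincreasing, so $U_z\le z$ and the solution is global.

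As long as $U_z\ge K$, it decreases, and
$$
-r^{d-1}U_z'(r)=\int_0^rt^{d-1}F(U_z(t))\,dt\ge\frac{r^d}dF(U_z(r)).
$$
Thus $(\Phi(U_z))'\ge r/d$. This proves (6.1) and $R_z^2\le2d\,\Phi(K)$.

If $U_z$ has a first critical point $r_1>R_z$, then $U_z''(r_1)\ge0$, so $F(U_z(r_1))\le0$. By convexity, $\Psi(U_z(r_1))\le0$. The energy is nonpositive from then on, and $U_z$ cannot return to $K$. ∎

**Lemma 6.2.** *If $K$ is large enough, then $\psi:=\partial_zU_z$ is positive on $[0,R_z]$ for every $z>K$.*

Two-sided bounds on $q$, as in Step 1 below, are used for this purpose by Miyamoto and Naito (2024). When $N=\infty$, the function $q$ need not converge, and we use only an upper bound.

*Proof.* Write $Y:=\Phi(U_z)$ and $q=q(U_z)$. On the part of $(0,R_z]$ before any zero of $\psi$, define
$$
A:=\frac{r^2}Y,\qquad B:=\frac{rY'}Y,\qquad Q:=\frac AB,\qquad Z:=-\frac{r\psi'}\psi .
$$
The first three functions are positive, and $A\le2d$ by (6.1). Let a dot denote $r\,d/dr$. The equation for $U_z$ and the equation $-\Delta\psi=F'(U_z)\psi$ give
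$$
\begin{aligned}
\dot A&=A(2-B),&\dot B&=A-(d-2)B+(q-1)B^2,\\
\dot Q&=Q(d-Q)-qA,\qquad&\dot Z&=Z^2-(d-2)Z+qA .
\end{aligned}\tag{6.2}
$$
As $r\to0$, we have $A,B,Z\to0$ and $Q\to d$. At a first zero of $\psi$, the function $Z$ would tend to $+\infty$, so it suffices to bound $Z$ from above. In particular, the inequality
$$
qA<(d-2)^2/4\tag{6.3}
$$
suffices, since it prevents $Z$ from reaching $(d-2)/2$.

**Step 1: bounded offspring.** Suppose that $q\ge q_1$ on $[K,\infty)$, where $q_1\in(0,2]$ and $d\ge2+4q_1+4\sqrt{q_1}$. We show that
$$
A<A_1:=2d-4q_1.\tag{6.4}
$$
The polynomial $m^2-(d+2-4q_1)m+A_1$ has discriminant $(d-2-4q_1)^2-16q_1\ge0$. Its smaller root $m$ satisfies $0<m\le\sqrt{A_1}<A_1/2$. Hence $\Sigma:=A+m(2-B)-A_1$ is negative near $r=0$. By (6.2),
$$
\dot\Sigma\le(2-B-m)\Sigma-mq_1(2-B)^2,
$$
so $\Sigma$ stays negative. It follows that $\dot A<A(A_1-A)/m$, which proves (6.4).

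If $N<\infty$, then $q(s)\to N'$ as $s\to\infty$. The condition $d>d_N$ gives $N'(2d-4N')<(d-2)^2/4$. Taking $q_1$ slightly below $N'$ and $K$ large, we deduce (6.3) from (6.4).

**Step 2: Poisson offspring and $d=10$.** Write $F(s)=\phi(s)-c\,s$, with $\phi(s)=\alpha e^{\lambda(s-1)}$ and $c=\alpha+\gamma$. Then $FF''-F'^2<0$ for $s\ge2/\lambda$. Thus $F$ is eventually log-concave, which gives $\Phi\ge1/F'$, that is, $q\ge1$. By (6.4), $A<16$.

For large $s$, the ratio $cs/\phi(s)$ is decreasing and at most $1/2$. Therefore
$$
\frac1{\lambda\phi}\le\Phi\le\frac{1+2cs/\phi}{\lambda\phi},\qquad q\le1+\frac{2cs}\phi .
$$
It follows that
$$
qA\le16+2c\lambda r^2U_z,\qquad\phi(U_z)\le\frac{32}{\lambda r^2}.
$$
The second inequality shows that $rU_z(r)$ is small when $r$ is small, uniformly in $z$. Since $r^2\le20\,\Phi(K)$, for large $K$ we have $r<1/2$ and $qA\le16+r/2$. At a point where $Z=4+r$, this gives $\dot Z\le r^2+r/2<r$. Hence $Z<4+r$ throughout.

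**Step 3: unbounded offspring and $d\ge12$.** The mean $sG'(s)/G(s)$ of the law proportional to $p_ks^k$ tends to infinity. By Jensen's inequality, $GG''/G'^2\ge1-G/(sG')$. Since $F\sim G$, $F'\sim G'$ and $F''=G''$, we get $\liminf FF''/F'^2\ge1$.

Thus, for every $\varepsilon>0$, we have $(-1/F')'\ge(1-\varepsilon)/F$ near infinity. Integration yields $\limsup q\le1$. Choose $K$ so that $0<q\le1.01$ on $[K,\infty)$. Then $qA\le2.02\,d$, and (6.3) holds for $d\ge12$.

**Step 4: unbounded offspring and $d=11$.** We keep $0<q\le1.01$, and now $A\le22$. At $Q=33/4$, we have $\dot Q\ge22.68-22.22>0$. Hence
$$
Q>33/4,\qquad B=A/Q\le8/3 .
$$
At $A=16$, we have $B<2$ and $\dot A>0$. So, once $A$ reaches $16$, it stays above this level. Until then $Q>9$, because $\dot Q\ge18-16.16>0$ at $Q=9$. Afterwards, $Q\ge16/B$. In both cases,
$$
B\le16/9\quad\Longrightarrow\quad Q\ge9.\tag{6.5}
$$

Let $\Xi:=Z+Q-10$. It starts from $1$ and satisfies $\dot\Xi=\Xi^2+(11-2Q)\Xi+10$, so it remains positive. With $\chi(y):=y+10/y-7$, equations (6.2) give
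$$
r\frac d{dr}\log\Xi=\chi(\Xi)-2(Q-9),\qquad r\frac d{dr}\log(\Xi B^2)=\chi(\Xi)+2(q-1)B.\tag{6.6}
$$
Suppose that the maximum of $\Xi$ and $\Xi(9B/16)^2$ reaches $4.7$ for the first time. Since $9B/16\le3/2$, we have $2.08\le\Xi\le4.7$ at that point, and so $\chi(\Xi)<-0.1$. The second derivative listed in (6.6) is then negative, as $2(q-1)B<0.06$. If $\Xi$ itself equals $4.7$, then $B\le16/9$, and the first is negative by (6.5).

Whichever function attains the maximum is therefore strictly decreasing at that point, a contradiction. Thus $\Xi<4.7$ and $Z<7$. ∎

### 6.2 Proof of Theorem 4.2

Fix $K$ as in Lemma 6.2. We identify the value by using the minimality of stable solutions, as in Brezis and Vázquez (1997).

**Step 1: lower bound.** We show that $v(0)\ge z$ whenever $g=K$ on the sphere $\{|x|=R_z\}$. Let $\vartheta$ be the exit time from the corresponding ball. On this ball, set $w_0:=0$ and
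$$
w_{n+1}(x):=\mathbb E_x\Big[\int_0^\vartheta e_tG(w_n(X_t))\,dt+e_\vartheta K\Big].
$$
By induction, this sequence is nondecreasing and $w_n\le\min(v_n,U_z)$. Its limit $w$ is bounded and solves $-\Delta w=F(w)$, with boundary value $K$. By convexity, the difference $y:=U_z-w\ge0$ satisfies $-\Delta y\le F'(U_z)y$. Hence
$$
\operatorname{div}\big(\psi^2D(y/\psi)\big)\ge0 .
$$
Since $\psi>0$ on the closed ball and $y=0$ on its boundary, the maximum principle gives $y=0$. Thus $v(0)\ge w(0)=z$.

**Step 2: proof of (i).** Take $g:=\min(U_z,K)$. It is Lipschitz, because $U_z$ is a bounded solution on $\mathbb R^d$. Proposition 5.1 gives $v\le U_z\le z$, and Step 1 gives $v(0)=z$.

**Step 3: proof of (ii).** We have $\partial_zR_z=-\psi(R_z)/U_z'(R_z)>0$. So $R_z$ increases to a finite limit $R$ as $z\to\infty$. By Lemma 6.1, the functions $U_z$ are uniformly bounded outside each neighborhood of the origin. Elliptic estimates give a subsequence converging in $C^2_{\rm loc}(\mathbb R^d\setminus\{0\})$ to a nonnegative solution $U$ of $-\Delta U=F(U)$. It satisfies $U\ge K$ for $0<|x|\le R$, and $U\le K$ for $|x|\ge R$.

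Define $g:=K$ on $\{|x|\le R\}$ and $g:=U$ elsewhere. Interior gradient estimates show that $g$ is Lipschitz. Proposition 5.1 (ii) gives $v\le U$ away from the origin. Step 1 applies for every $z>K$, so $v(0)=+\infty$. ∎
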